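# Contraction Metrics and Barrier Functions Without Slack: An Exact Convex Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contraction-based tracking constraint is usually relaxed when it shares a quadratic program with control barrier functions. This paper determines when the relaxation is unnecessary. Suppose the model is known, geodesics are confined to the safe set, and the reference obeys the barrier constraints. Then the unrelaxed program is always feasible if and only if a pointwise inequality, linear in the dual metric, holds. The safe set may be nonconvex. The result covers compact convex input sets with strictly feasible barriers, and unbounded inputs in a relative-degree-one normal form. For linear systems in that form, the optimal tracking rate under the barrier constraints is computed. Asymmetric Finsler metrics approach it, while symmetric metrics can fail altogether. For matched uncertainty, unlimited actuators, and references in a compact part of the interior, a single parameter estimate then gives safety and convergence without tightening. An aircraft pitch model is solved analytically.

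## I. Introduction

A tracking controller and a safety constraint can demand opposite inputs. The standard remedy is a quadratic program (QP) that enforces a control barrier function (CBF) and relaxes the Lyapunov constraint with a slack variable [1]. Lopez, Slotine, and How [2] took the Lyapunov function to be the energy of a geodesic of a control contraction metric (CCM) [3]. One convex offline search then serves every reference. Their controller uses separate parameter estimates for tracking and safety, tightens the safe set, and pauses the tracking adaptation while the barrier is active. The slack, however, removes the convergence guarantee of the metric, and relaxed QPs can have spurious stable equilibria [4]. This paper asks which metrics allow the slack to be set to zero.

Compatibility of a given Lyapunov function with a barrier can be tested pointwise [5], and their joint synthesis for one equilibrium can be posed as a bilinear program [6]. For linear plants, the stability of a safety filter has recently been tied to the zeros of the barrier [7]–[9]. In particular, the active mode is stable exactly when it is minimum phase [8]. The Riemannian and Finsler CCM conditions [3], [10] handle nonlinear plants and all references, but assume unconstrained states and inputs. For a constant Riemannian metric, a convex domain, and bounded inputs, feasibility without slack is the one-sided Lipschitz property of differential inclusions [11].

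Three results are proved. First, for a known model and under Assumption 1 below, a convex condition on the metric is shown to be necessary and sufficient for feasibility without slack. Geodesics are computed inside the safe set, and the barrier inequality then gives the force exerted on them by an obstacle a favorable sign. For a Riemannian metric, one barrier of relative degree one, and unbounded inputs, the condition is essentially that of a CCM with one input removed.

Second, the optimal rate is found for linear plants with such constraints. If the plant is controllable and there is one affine barrier, only real zeros limit the rate, although every zero limits symmetric metrics.

Third, the second estimate, the tightening, and the pause in [2] are removed for matched uncertainty, unlimited actuators, and references that stay in a compact part of the interior.

## II. Problem Formulation & Preliminaries

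The plant is
$$\dot x=f(x)-\Delta(x)^\top\theta+B(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
with smooth data and $B$ of full column rank. Write $F(x,u)=f(x)+B(x)u$. Until Section V the model is known, so the parametric term is absorbed in $f$.

The safe set $\mathcal C=\{x:h_j(x)\ge0\ \forall j\}$ is defined by finitely many smooth functions. It is assumed connected, and the gradients of the $h_j$ that vanish at any one point of $\mathcal C$ are assumed independent. Given smooth extended class $\mathcal K_\infty$ functions $\alpha_j$, the *admissible* inputs are
$$\mathcal K(x)=\{u\in\mathcal U:\nabla h_j(x)^\top F(x,u)\ge-\alpha_j(h_j(x))\ \ \forall j\}.$$
Admissible inputs keep both $\mathcal C$ and $\operatorname{Int}\mathcal C$ forward invariant.

**Assumption 1.** One of the following holds.

- **(A)** $\mathcal U$ is compact and convex, and at each $x\in\mathcal C$ some $u\in\mathcal U$ satisfies all barrier inequalities strictly.
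- **(B)** On $\mathcal C$, a smooth invertible feedback $u=u_0(x)+R(x)w$ maps a fixed nonempty polyhedron $\mathcal W$ onto $\mathcal K(x)$. The dynamics are then written $\dot x=F_w(x):=X(x)+G(x)w$.

A *metric* is specified by its dual $H(x,\eta)$. This function is positively homogeneous of degree two in $\eta$ and satisfies $H\le C|\eta|^2$. For $\eta\ne0$ it is smooth and positive, with $H_{\eta\eta}\succ0$. It is *symmetric* if $H(x,-\eta)=H(x,\eta)$. Let $L(x,\delta)=\max_\eta[\eta^\top\delta-H(x,\eta)]$. The Riemannian case is $H=\frac12\eta^\top W\eta$ and $L=\frac12\delta^\top M\delta$, with $M=W^{-1}$.

Unconstrained geodesics solve $\gamma_s=H_\eta$, $\eta_s=-H_x$, and their short arcs are minimizing [12]. For a vector field $Y$, define
$$D_YH=\eta^\top\frac{\partial Y}{\partial x}H_\eta-H_x^\top Y .$$
This is the derivative of $\eta^\top Y$ along an unconstrained geodesic. It also satisfies
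$$\dot H=-D_YH\quad\text{along}\quad\dot x=Y(x),\ \ \dot\eta=-\frac{\partial Y}{\partial x}^{\!\top}\eta.\tag{2}$$
In the Riemannian case $D_YH=\frac12\eta^\top(\mathcal L_YW)\eta$, where
$$\mathcal L_YW=\frac{\partial Y}{\partial x}W+W\frac{\partial Y}{\partial x}^{\!\top}-\partial_YW .$$

## III. Safe Contraction

### A. Background

The CCM condition [3], [10] with rate $\lambda_0>0$ is
$$B^\top\eta=0\ \Longrightarrow\ D_{F(\cdot,u)}H\le-2\lambda_0H.\tag{3}$$
Let $\gamma$ be a minimizing geodesic from the reference $x_d$ to the state $x$. Let $E$ be its energy and $\eta=L_\delta(\gamma,\gamma_s)$, so that $\eta=M\gamma_s$ for a Riemannian metric. Without slack, the constraints of the QP in [2] are
$$u\in\mathcal K(x),\qquad\eta(1)^\top F(x,u)-\eta(0)^\top F(x_d,u_d)\le-\lambda E.\tag{4}$$
The geodesic in [2] ignores the safe set, and this alone can make (4) infeasible.

**Example 1.** Let $\dot x=u\in\mathbb R^2$, with $h=|x|-1$ (smoothed near the origin), $\alpha(r)=\kappa r$, and $M=I$. Take $x_d=(-2,0)$, $u_d=0$, and $x=(1+r,0)$. With the straight geodesic, (4) requires $-\kappa r\le u_1\le-\lambda(3+r)$. For every $\lambda>0$ this fails when $r$ is small.

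### B. Confined Geodesics

From now on, geodesics solve
$$E(x_d,x)=\min\Big\{\int_0^12L(c,c_s)\,ds:\ c(0)=x_d,\ c(1)=x,\ c(s)\in\mathcal C\Big\},$$
and $d=\sqrt E$. The bound on $H$ gives $d\ge c_0|x-x_d|$ for some $c_0>0$. The next lemma collects standard optimality conditions.

**Lemma 1.** *Let $x_d,x\in\operatorname{Int}\mathcal C$. A minimizer $\gamma$ exists. For each minimizer, $\eta$ can be taken right-continuous and of bounded variation, with $2H(\gamma,\eta)\equiv E$ and*
$$\gamma_s=H_\eta,\qquad \mathrm d\eta=-H_x\,\mathrm ds-\sum_j\nabla h_j(\gamma)\,\mathrm d\nu_j.\tag{5}$$
*Here $\nu_j$ is a finite nonnegative measure supported where $h_j(\gamma)=0$. Moreover, for small $\xi_0,\xi_1$,*
$$E(x_d+\xi_0,x+\xi_1)\le E+2\eta(1)^\top\xi_1-2\eta(0)^\top\xi_0+C(|\xi_0|^2+|\xi_1|^2),\tag{6}$$
*uniformly for $x_d,x$ in compact subsets of $\operatorname{Int}\mathcal C$. In particular, $E$ is locally Lipschitz there.*

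*Proof.* The direct method gives a minimizer. Every minimizer has constant speed and is therefore Lipschitz. A partition of unity gives a smooth field $Y_{\rm in}$ with $\nabla h_j^\top Y_{\rm in}>0$ at the points of $\mathcal C$ where $h_j=0$.

The variation $s(1-s)Y_{\rm in}(\gamma(s))$ fixes the endpoints and strictly increases every active constraint. This is the regularity hypothesis of the Kuhn–Tucker theorem for constraints with values in $C[0,1]$ [13, §9.4]. That theorem supplies measures $\nu_j$ as stated, with
$$\int_0^1(L_x^\top\xi+\eta^\top\xi_s)\,\mathrm ds=\sum_j\int\nabla h_j^\top\xi\,\mathrm d\nu_j$$
for all Lipschitz $\xi$ vanishing at both ends. Since $L_x=-H_x$, this is (5).

For (6), displace $\gamma$ only on two end arcs that stay away from $\partial\mathcal C$. Expand the energy, using (5) and the fact that $\nabla L$ is locally Lipschitz. ∎

### C. Compatible Metrics

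**Definition 1.** A metric is *compatible with rate $\lambda\ge0$* if (4) is feasible for all $x_d,x\in\operatorname{Int}\mathcal C$, every minimizing confined geodesic, and every $u_d\in\mathcal K(x_d)$.

By (6), any trajectory that starts in $\operatorname{Int}\mathcal C$ and obeys (4) is safe and satisfies $E(t)\le e^{-2\lambda t}E(0)$.

In case (A), define
$$S(x,\eta)=\min_{u\in\mathcal K(x)}\eta^\top F(x,u).$$
This function does not depend on the metric. Mixing an admissible input with a strictly feasible one shows that $\mathcal K$, and hence $S$, is locally Lipschitz.

**Theorem 1.** *In case (A), a metric is compatible with rate $\lambda$ if and only if*
$$S_x^\top H_\eta-S_\eta^\top H_x\le-2\lambda H\tag{7}$$
*at every point of $\operatorname{Int}\mathcal C\times\mathbb R^n$ where $S$ is differentiable. In case (B), it is compatible with rate $\lambda$ if and only if, for all $x\in\mathcal C$ and all $\eta$,*
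$$w\in\operatorname*{arg\,min}_{w'\in\mathcal W}\eta^\top G(x)w'\ \Longrightarrow\ D_{F_w}H\le-2\lambda H.\tag{8}$$
*For a compatible metric, solutions of (4) can be chosen bounded when $x,x_d,u_d$ range over bounded sets.*

The proofs of the theorems are in the Appendix. Conditions (7) and (8) are linear in $H$, so the compatible metrics form a convex cone. Neither condition requires $\mathcal C$ to be convex or geodesically convex.

Now take one barrier and $\mathcal U=\mathbb R^m$. Suppose that $\nabla h^\top B\neq0$ on $\mathcal C$ and that its kernel has a smooth basis, which is automatic for $m\le2$. Then (B) holds with $\mathcal W=[0,\infty)\times\mathbb R^{m-1}$ and $G=[\,g_0\ \ G_1]$, where
$$\nabla h^\top X=-\alpha(h),\qquad\nabla h^\top g_0=1,\qquad\nabla h^\top G_1=0.$$
Let the columns of $N$ and $B_\perp$ span the annihilators of $G_1$ and $B$, with $N=I$ when $m=1$.

**Corollary 1.** *In this setting, a Riemannian metric is compatible with rate $\lambda$ if and only if the following hold on $\mathcal C$:*
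$$N^\top(\mathcal L_XW+2\lambda W)N\preceq0,\tag{9a}$$
$$N^\top(\mathcal L_gW)N=0\quad\text{for each column }g\text{ of }G_1,\tag{9b}$$
$$B_\perp^\top(\mathcal L_{g_0}W)B_\perp\preceq0.\tag{9c}$$

*Proof.* The input $w=(w_0,w_1)$ is a minimizer in (8) exactly when $G_1^\top\eta=0$, $g_0^\top\eta\ge0$, and $w_0\,g_0^\top\eta=0$. The inequality in (8) is even in $\eta$, so the sign restriction can be dropped. It is also affine in $w$. Taking $w_0=0$ with $w_1$ arbitrary gives (9a) and (9b), and letting $w_0\to\infty$ gives (9c). Adding these conditions recovers (8). ∎

Conditions (9a) and (9b) say that $W$ is a dual CCM for the system obtained by holding the barrier constraint active. That system has $m-1$ inputs. Condition (9c) follows from the Killing condition $\mathcal L_{b_i}W=0$ already imposed on the columns of $B$ in [2].

In Example 1, take $X=-\kappa(|x|-1)x/|x|$, $G_1=(-x_2,x_1)^\top$, and $g_0=N=x/|x|$. Then $N^\top(\mathcal L_XI)N=-2\kappa$ and $\mathcal L_{G_1}I=0$, while (9c) is void. Thus the same metric is compatible with rate $\kappa$ once its geodesics wrap around the obstacle.

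### D. References with a Margin

Definition 1 includes references that keep a constraint active forever, and the plant may be unable to catch them. If the reference has a margin, compatibility with rate zero is enough.

**Lemma 2.** *Let the metric be compatible with rate $0$ and satisfy (3) for $x\in\mathcal C$ and $u\in\mathcal K(x)$. Let $(x_d,u_d)$ range over a compact subset of the interior of $\{(x,u):x\in\mathcal C,\ u\in\mathcal K(x)\}$. Then there is $\ell>0$ such that (4) is feasible for all $x\in\operatorname{Int}\mathcal C$ with right-hand side $-\lambda_0d\min(d,\ell)$. The solution can be chosen bounded for bounded $x$.*

The proof is in the Appendix. It spends the margin on an initial arc of the geodesic and loses nothing on the remainder.

## IV. Optimal Rates for Linear Systems

Corollary 1 used symmetry to discard a sign restriction. This section shows what that costs.

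Suppose (B) holds with $X(x)=Ax+a_0$ and constant $G$. Let
$$P=\{\eta:\ \eta^\top Gw\text{ is bounded below on }\mathcal W\},$$
which is a polyhedral cone. Call an eigenvalue $z$ of $A^\top$ *blocked* if it has an eigenvector $\xi$, real when $z$ is real, such that $\operatorname{Re}(e^{-zt}\xi)\in P$ for all $t\ge0$. Set
$$\lambda^*=\min\{-\operatorname{Re}z:\ z\text{ is blocked}\},$$
with $\lambda^*=\infty$ if no eigenvalue is blocked.

**Theorem 2.** *For such a linear system the following hold.*

1. *For each $0\le\lambda<\lambda^*$, some state-independent metric is compatible with rate $\lambda$.*
2. *If $\lambda^*<\infty$, there are an admissible reference and initial states arbitrarily close to it for which every admissible input gives $|x(t)-x_d(t)|\ge ce^{-\lambda^*t}$, with $c>0$.*
3. *Suppose the plant is linear and controllable, $\mathcal U=\mathbb R^m$, and there is one affine barrier of relative degree one with $\alpha(r)=\kappa r$. Let $\mathcal Z$ consist of $-\kappa$ and the invariant zeros from $u$ to $h$. Then*
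$$\lambda^*=\min\{-z:\ z\in\mathcal Z\cap\mathbb R\}.$$
*No symmetric metric, even a state-dependent one, is compatible with a rate above*
$$\lambda_{\rm sym}=\min\{-\operatorname{Re}z:\ z\in\mathcal Z\}.$$
*Constant Riemannian metrics achieve every rate in $[0,\lambda_{\rm sym})$.*

For instance, suppose the transfer function from $u$ to $h$ is $(z^2-z+1)/z^3$, realized minimally. No symmetric metric is compatible even with rate $0$. An asymmetric metric is compatible with any prescribed rate in $[0,\kappa)$, although the barrier is nonminimum phase. If the same output is also bounded from the other side, using the same $\kappa$, then $P$ becomes a subspace and all of $\mathcal Z$ is blocked.

The special role of real eigenvalues under one-sided inputs goes back to Brammer [14], and nonquadratic Lyapunov functions for such systems appear in [15]. The proof below uses a one-sided version of a weighted Gramian [16].

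## V. Adaptive Safety with a Single Estimate

Return to (1) with an unknown constant $\theta$ and matched uncertainty, $\Delta^\top=B\varphi^\top$. Let $\dot x_d=F(x_d,u_d)$, where $u_d$ is admissible, bounded, and Lipschitz, and $x_d$ stays in a compact subset of $\operatorname{Int}\mathcal C$.

Take $\rho(d)=\lambda d^2$ if the metric is compatible with a rate $\lambda>0$, or $\rho(d)=\lambda_0d\min(d,\ell)$ if Lemma 2 applies. Choose $\sigma>0$ with $h_j(x_d(t))\ge2\sigma$ for all $j$ and $t$. By compactness, there is $d_0>0$ such that $d\ge d_0$ whenever some $h_j(x)\le\sigma$. Fix
$$0<\mu\le\frac{\rho(d_0)}{2\bar\alpha},\qquad\bar\alpha=\sum_j\sup_{0<r\le\sigma}\frac{\alpha_j(r)}r.$$
The controller has three steps.

**1) Geodesic.** Compute a minimizing confined geodesic from $x_d$ to $x$.

**2) Input.** Apply $u=v+\varphi(x)^\top\hat\theta$, where $v$ solves
$$\min_{v\in\mathcal K(x)}|v-u_d|^2\quad\text{s.t.}\quad\eta(1)^\top F(x,v)-\eta(0)^\top\dot x_d\le-\rho(d).$$

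**3) Adaptation.**
$$\dot{\hat\theta}=\Gamma\Delta(x)\Big[-\eta(1)+\mu\sum_j\Big(\frac1{h_j(x)}-\frac1\sigma\Big)_+\nabla h_j(x)\Big].$$

**Theorem 3.** *Under the assumptions of this section, let $\theta$, $\hat\theta(0)$, $\Gamma\succ0$, and $x(0)\in\operatorname{Int}\mathcal C$ be arbitrary. The QP is feasible throughout $\operatorname{Int}\mathcal C$, and the following hold.*

1. *Along every Carathéodory solution, $x$ stays in a compact subset of $\operatorname{Int}\mathcal C$ and $\hat\theta$ is bounded. If the solution is defined for all $t\geq0$, then $x-x_d\to0$.*
2. *Suppose $u$ and $\dot{\hat\theta}$ are sampled and held over intervals of lengths $\tau_k$, with $\sum\tau_k=\infty$. If $\sum\tau_k^2$ is small enough, depending on $\theta$, $\Gamma$, and the initial data, then the solution exists for all $t\ge0$ and has the same properties.*

Part 2 is included because geodesics around an obstacle need not be unique, so the feedback can be discontinuous. The set $\mathcal U$ constrains $v$ but not $u$, so the theorem does not enforce actuator limits.

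Step 3 is a weighted sum of the two adaptation laws in [2]. The weighting comes from barrier Lyapunov functions [17]; see also [18]. A shared estimate is used in [19] with a relaxed QP, and in [20] with margins built from an error bound. Here feasibility follows from an offline convex condition, and no bound on $\theta$ enters Steps 1–3.

## VI. Illustrative Example

With angles in radians, the pitch model of [2] is
$$\dot\vartheta=q,\qquad\dot a=q-\bar L(a),\qquad\dot q=u-k_qq-\ell_\alpha\bar L(a),$$
where $\bar L(a)=0.8\sin2a$. The states are the pitch angle $\vartheta$, the angle of attack $a$, and the pitch rate $q$. The unknown parameters $k_q$ and $\ell_\alpha$ are matched, so the nominal model has $\dot q=u$.

Consider the envelope $|q|\le q_m$, $|a|\le\bar a$, where $0<\bar a<\pi/2$ and
$$0<q_m<\bar L(\bar a).\tag{10}$$
Use the barriers $q_m\mp q$ with $\alpha(r)=\kappa r$. By (10), the inequalities for the barriers $\bar a\mp a$ hold automatically if their class $\mathcal K_\infty$ functions are steep enough. Thus (B) holds with $w=q+u/\kappa\in[-q_m,q_m]$.

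*No metric is compatible with a positive rate.* The coordinate $y_1=\vartheta+q/\kappa$ satisfies $\dot y_1=w$. For $w\equiv q_m$, the constant covector $\eta=-\nabla y_1$ solves the adjoint equation in (2) and satisfies the premise of (8). A positive rate would make $H$ grow without bound, contradicting $H\le C|\eta|^2$.

*Lemma 2 applies, even if the envelope includes stall.* Let $\chi$ be smooth and odd, zero on $[-q_m,q_m]$, and positive on $(q_m,\infty)$. Define $\phi(a)=k\int_0^a\chi(\bar L(r))\,dr$, which is periodic. On the envelope, $\chi(\bar L)(q-\bar L)\le0$. By (10), this inequality is strict wherever $\bar L'\le0$. For large $k$, compactness therefore gives
$$\phi'(q-\bar L)-\bar L'\le-c<0.$$
Take the Euclidean metric in the coordinates
$$y=\Big(\vartheta+q/\kappa,\ \ \varepsilon\int_0^ae^{\phi(r)}dr,\ \ q\Big).$$
In these coordinates $G=(1,0,\kappa)^\top$. For small $\varepsilon>0$,
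$$D_{F_w}H=[\phi'(q-\bar L)-\bar L']\eta_2^2+\varepsilon e^\phi\eta_2\eta_3-\kappa\eta_3^2\le-c'(\eta_2^2+\eta_3^2),$$
with $c'>0$. This gives (8) with $\lambda=0$. When $G^\top\eta=0$, one has $\eta_1=-\kappa\eta_3$ and $D_{F(\cdot,u)}H=D_{F_w}H$, so (3) holds too.

The envelope is convex in $y$, so geodesics are straight segments. Theorem 3 then gives safe adaptive convergence to the terminal state $(\pi,0,0)$ from every interior state. Condition (10) covers the second envelope in [2], where $\bar a=60^\circ$ and $q_m=20^\circ/\mathrm s$.

*The threshold is sharp for $\bar a=\pi/4$.* Along the trajectory $a\equiv\pi/4$, $q\equiv0.8$, the constant covector $\eta=\nabla(\vartheta-a)$ solves the adjoint equation because $\bar L'(\pi/4)=0$. It also satisfies $B^\top\eta=0$. By (2), no metric satisfies (3) on an envelope containing this trajectory. Since $0.8\ \mathrm{rad/s}\approx45.8^\circ/\mathrm s$, the first envelope in [2], which extends to $50^\circ$ and $50^\circ/\mathrm s$, contains it. A metric obtained by gridding cannot be valid on all of that envelope.

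## VII. Conclusion

Under Assumption 1 and with confined geodesics, the contraction QP needs no slack exactly when the dual metric satisfies a pointwise linear inequality. For the linear systems of Section IV, asymmetric metrics approach the best rate that the barrier constraints allow. For matched uncertainty and references with a margin, one estimate serves both tracking and safety. Unmatched uncertainty and adaptation under actuator limits are not covered.

## Appendix

**Proof of Theorem 1.**

*Necessity.* Fix $x\in\operatorname{Int}\mathcal C$ and $\eta\ne0$. Let $(\gamma(s),\eta(s))$ be the unconstrained geodesic that passes through $(x,\eta)$ at $s=0$. For small $r>0$, its arc on $[-r,0]$ is minimizing and lies in $\operatorname{Int}\mathcal C$. Rescaled to $[0,1]$, this arc has covector $r\eta(\cdot)$ and energy $2r^2H(x,\eta)$. Compatibility gives, for every $u_d\in\mathcal K(\gamma(-r))$,
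$$\inf_{u\in\mathcal K(x)}\eta^\top F(x,u)-\eta(-r)^\top F(\gamma(-r),u_d)\le-2\lambda rH.\tag{11}$$

In case (A), choose $u_d$ attaining $S(\gamma(-r),\eta(-r))$. Dividing by $r$ and letting $r\to0$ gives (7).

In case (B), let $w$ be a minimizer in (8), and use the same $w$ for the reference. The left side of (11) is then $rD_{F_w}H+o(r)$, which gives (8). For $x\in\partial\mathcal C$, take interior points $x_i\to x$. Since $G$ has full column rank, there are $\eta_i\to\eta$ with $G(x_i)^\top\eta_i=G(x)^\top\eta$, and (8) passes to the limit.

For sufficiency, fix a minimizing geodesic. The case $x=x_d$ is trivial, so assume $E>0$.

*Sufficiency in case (A).* For small $\epsilon>0$, the curve $c=\gamma+\epsilon Y_{\rm in}(\gamma)$ lies in $\mathcal C$ at distance at least $2c_1\epsilon$ from $\partial\mathcal C$, where $c_1>0$ is independent of $\epsilon$. Let $S^\epsilon$ be a mollification of $S$ at radius $c_1\epsilon$. Its gradient near the curve is bounded independently of $\epsilon$. Averaging (7) gives
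$$S^\epsilon_x(c,\eta)^\top H_\eta(\gamma,\eta)-S^\epsilon_\eta(c,\eta)^\top H_x(\gamma,\eta)\le-\lambda E+O(\epsilon).$$

Wherever $S$ is differentiable, $S_\eta$ is an admissible velocity. At parameters where $h_j(\gamma(s))=0$, the barrier inequality therefore gives
$$\nabla h_j(\gamma(s))^\top S^\epsilon_\eta(c(s),\zeta)\ge-O(\epsilon)\quad\text{for all }\zeta.$$
Apply the chain rule to $S^\epsilon(c(s),\eta(s))$, using (5) and $c_s=\gamma_s+O(\epsilon)$. By the last inequality, the measure $\nu_j$, including its atoms, raises $S^\epsilon$ by at most $O(\epsilon)\nu_j([0,1])$. Letting $\epsilon\to0$ yields
$$S(x,\eta(1))\le S(x_d,\eta(0))-\lambda E.$$
An input attaining $S(x,\eta(1))$ solves (4), and it lies in the compact set $\mathcal U$.

*Sufficiency in case (B).* Define the closed convex cone
$$\mathcal N(w)=\{b:\ b^\top(w'-w)\ge0\ \ \forall w'\in\mathcal W\}.$$
On each compact subset of $\mathcal C$ there is $k>0$ such that, for all $\eta$ and all $w\in\mathcal W$,
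$$D_{F_w}H+2\lambda H\le k(1+|w|)\,|\eta|\operatorname{dist}(G^\top\eta,\mathcal N(w)).\tag{12}$$
To see this, let $b'$ be the projection of $b=G^\top\eta$ onto $\mathcal N(w)$, and put $\eta'=\eta+G(G^\top G)^{-1}(b'-b)$. By (8), the left side of (12) is nonpositive at $\eta'$. Also $|b'-b|\le|b|$, so $|\eta'|\le C|\eta|$. The left side is affine in $w$, homogeneous of degree two in $\eta$, and smooth for $\eta\neq0$. Its Lipschitz constant between $\eta$ and $\eta'$ is therefore at most $C(1+|w|)|\eta|$, which proves (12).

Put $K=4k\sup_s|\eta(s)|$. For $\epsilon>0$, let $\epsilon_s=\epsilon e^{-Ks}$ and
$$\Phi(s)=\min_{w\in\mathcal W}\big\{\eta(s)^\top F_w(\gamma(s))+\epsilon_s(1+|w|^2)\big\}.$$
The minimizers $w(s)$ are bounded in $s$, and $G^\top\eta+2\epsilon_sw\in\mathcal N(w)$ at $w=w(s)$. Hence (12) gives
$$D_{F_w}H\le-\lambda E+K\epsilon_s(1+|w|^2)\quad\text{at }w=w(s).\tag{13}$$

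For each fixed $w\in\mathcal W$, the barrier inequality gives $\nabla h_j^\top F_w\ge0$ on the support of $\nu_j$. By (5), for $s<t$,
$$\big[\eta^\top F_w(\gamma)\big]_s^t\le\int_s^tD_{F_w}H .$$
Use $w(s)$ as a competitor in $\Phi(t)$. This shows first that $\Phi(t)-\Phi(s)\le C(t-s)$. Together with (13) and the right-continuity of $\eta$, it also shows that the upper right derivative of $\Phi$ is at most $-\lambda E$. Since $\Phi(s)-Cs$ is nonincreasing,
$$\Phi(1)-\Phi(0)\le\int_0^1\Phi'\,\mathrm ds\le-\lambda E.$$

Let $w_d$ correspond to $u_d$, and define
$$\Psi(w)=\eta(1)^\top F_w(x)-\eta(0)^\top F_{w_d}(x_d)+\lambda E,$$
$$\Omega(w)=e^{-K}(1+|w|^2)-(1+|w_d|^2).$$
The bound on $\Phi$ gives $\inf_{\mathcal W}(\Psi+\epsilon\Omega)\le0$ for all $\epsilon>0$. The same holds for $\epsilon=0$, because $\Omega$ is bounded below. Since $\Omega(w_d)<0$, convex duality shows that the minimum of $\Psi$ on the compact set $\{w\in\mathcal W:\Omega(w)\le0\}$ is nonpositive. Thus (4) has a solution with $1+|w|^2\le e^K(1+|w_d|^2)$. Finally, $K$ stays bounded when the endpoints do. ∎

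**Proof of Lemma 2.** Choose $r_0>0$ so that the closed $r_0$-neighborhood of the reference pairs lies in the stated interior. On this neighborhood, (3) and the argument for (12) give
$$D_{F(\cdot,u)}H+2\lambda_0H\le k|\eta||b|,\qquad b=B^\top\eta.$$
Along the geodesic, set $u(0)=u_d$ and $u_s=-k|\eta|\,b/|b|$, with $u_s=0$ where $b=0$. Inside the neighborhood, the pair $(\gamma,u)$ moves with speed at most $Cd$. It therefore stays there until $s_0=\min(1,\ell/d)$, where $\ell=r_0/C$. On $[0,s_0]$ the measures $\nu_j$ vanish, and
$$\frac{\mathrm d}{\mathrm ds}\,\eta^\top F(\gamma,u)=D_{F(\cdot,u)}H+b^\top u_s\le-\lambda_0d^2.$$
The total decrease is at least $\lambda_0d\min(d,\ell)$. If $s_0<1$, the remaining arc is minimizing. Apply compatibility with rate $0$ to that arc, with reference input $u(s_0)$. Boundedness follows from Theorem 1. ∎

**Proof of Theorem 2.**

*Part 1.* For a state-independent function $H$, write $\mathcal DH=\eta^\top A\nabla H+2\lambda H$. By Theorem 1, it suffices to find a metric with $\mathcal DH\le0$ on $P$.

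Let $Z_T$ be the closed convex cone of all $\eta$ such that $e^{-A^\top t}\eta\in P$ for $0\le t\le T$, and let $Z=\bigcap_TZ_T$. Choose $\lambda'\in(\lambda,\lambda^*)$. Split $\eta=\eta_++\eta_-$ between the spectral subspaces $V_+$ and $V_-$ of $A^\top$ on which $-\operatorname{Re}z>\lambda'$ and $-\operatorname{Re}z\le\lambda'$, respectively.

The cone $Z\cap V_-$ is invariant under $e^{-A^\top t}$ for $t\ge0$. Suppose it is nonzero. If it contains a line, its largest subspace is $A^\top$-invariant, and every eigenvalue on that subspace is blocked. Otherwise the cone has a compact convex base. Brouwer's theorem then gives a unit eigenvector of $(I-e^{-A^\top t})/t$ in the cone. A limit point as $t\to0$ is a real eigenvector of $A^\top$ with a blocked eigenvalue. Both alternatives contradict $\lambda'<\lambda^*$. Thus $Z\cap V_-=\{0\}$, and compactness gives $|\eta_-|\le C|\eta_+|$ on $Z$.

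The Lyapunov equation on $V_+$ gives a positive definite quadratic form $Q_+$ with $\mathcal DQ_+\le-2(\lambda'-\lambda)Q_+$. For small $\epsilon>0$, the form $Q=Q_+(\eta_+)+\epsilon|\eta_-|^2$ therefore has $\mathcal DQ<0$ on $Z\setminus\{0\}$. By compactness, the same holds on $Z_T\setminus\{0\}$ for some $T>0$. Define
$$J(\eta)=\int_0^T(T-t)e^{-2\lambda t}\operatorname{dist}(e^{-A^\top t}\eta,P)^2\,dt.$$
This function is nonnegative, convex, $C^1$, and positively homogeneous of degree two. For $\eta\in P$, integration by parts gives
$$\mathcal DJ=-\int_0^Te^{-2\lambda t}\operatorname{dist}(e^{-A^\top t}\eta,P)^2\,dt.$$
The right side is nonpositive, and it is negative outside $Z_T$. Hence $\mathcal D(Q+kJ)<0$ on $P\setminus\{0\}$ for large $k$.

Finally, replace $J(\eta)$ by the average of $J(U\eta)$ against a smooth density on matrices $U$ near the identity. The result is convex, homogeneous, smooth away from zero, and as close to $J$ as desired in $C^1$ near the unit sphere. The strict inequality persists, and $H=Q+kJ$ is the required metric.

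*Part 2.* Take a blocked $z$ with $-\operatorname{Re}z=\lambda^*$, and put $\eta(t)=\operatorname{Re}(e^{-zt}\xi)$. Let $w_d(t)$ minimize $\eta(t)^\top Gw$ over $\mathcal W$. It can be chosen measurably from a finite set containing one point of each minimal face. For every admissible $w$,
$$\frac{\mathrm d}{\mathrm dt}\,\eta^\top(x-x_d)=\eta^\top G(w-w_d)\ge0.$$
Choose interior initial states with $\eta(0)^\top(x(0)-x_d(0))>0$. The claim follows from $|\eta(t)|\le Ce^{\lambda^*t}$.

*Part 3.* Let $c=\nabla h$, so that $c^\top A=-\kappa c^\top$, $c^\top g_0=1$, and $c^\top G_1=0$. First, $\mathcal Z$ is the set of $z$ for which some $\xi\ne0$ satisfies
$$A^\top\xi=z\xi,\qquad G_1^\top\xi=0.\tag{14}$$
For $z=-\kappa$, take $\xi=c$. For other $z$, feedback invariance shows that $z$ is an invariant zero exactly when some $\zeta\neq0$ has $G^\top\zeta=0$ and $(A^\top-zI)\zeta=rc$ for a scalar $r$. The substitutions $\xi=\zeta+rc/(\kappa+z)$ and $\zeta=\xi-(g_0^\top\xi)c$ make this equivalent to (14).

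Here $P=\{\eta:G_1^\top\eta=0,\ g_0^\top\eta\ge0\}$, so every blocked eigenvalue satisfies (14). Each real $z\in\mathcal Z$ is blocked, by a choice of the sign of $\xi$. A nonreal blocked eigenvalue would need $\operatorname{Re}(e^{-zt}g_0^\top\xi)\ge0$ for all $t\ge0$. This forces $G^\top\xi=0$ and contradicts controllability. The formula for $\lambda^*$ follows.

For a symmetric compatible metric, the inequality in (8) holds at $w=0$ whenever $G_1^\top\eta=0$. Apply (2) with $Y=X$ and $\eta(t)=\operatorname{Re}(e^{-zt}\xi)$, for any solution of (14). This gives
$$e^{2\lambda t}H(x(0),\eta(0))\le H(x(t),\eta(t))\le Ce^{-2t\operatorname{Re}z},$$
so $\lambda\le\lambda_{\rm sym}$. Conversely, if $\lambda<\lambda_{\rm sym}$, then $(A+\lambda I,G_1)$ is stabilizable by (14). A constant $W\succ0$ therefore satisfies (9a), and (9b) and (9c) hold trivially. ∎

**Proof of Theorem 3.** Theorem 1 or Lemma 2 shows that the QP is feasible and that $v$ is bounded for bounded $x$. Put $\tilde\theta=\hat\theta-\theta$, so that $\dot x=F(x,v)+\Delta^\top\tilde\theta$. Let $\beta(r)=\int_r^\infty(1/t-1/\sigma)_+\,dt$ and
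$$V=\tfrac12E+\mu\sum_j\beta(h_j(x))+\tfrac12\tilde\theta^\top\Gamma^{-1}\tilde\theta.$$
Since $\beta(r)\to\infty$ as $r\downarrow0$, a bound on $V$ confines $x$ to a compact subset of $\operatorname{Int}\mathcal C$ and bounds $\hat\theta$.

Differentiate $V$ using (6). Step 3 cancels all terms in $\tilde\theta$, and $v\in\mathcal K(x)$ gives, almost everywhere,
$$\dot V\le-\rho(d)+\mu\sum_j\Big(\frac1{h_j}-\frac1\sigma\Big)_+\alpha_j(h_j).$$
The last term vanishes when $d<d_0$. Otherwise it is at most $\mu\bar\alpha\le\rho(d)/2$. Thus $\dot V\le-\rho(d)/2$, which proves safety and boundedness. The velocities are then bounded, so $E$ is Lipschitz in time. Barbalat's lemma gives $d\to0$, proving part 1.

For part 2, suppose $V(t_k)\le V(0)+1$ at a sampling time. Over a short time $\tau\le\tau_k$, the increments of $x$, $x_d$, and $\hat\theta$ equal $\tau$ times their velocities at $t_k$, up to $O(\tau^2)$. Inequality (6) and the local Lipschitz continuity of $\beta'$ give
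$$V(t_k+\tau)\le V(t_k)-\tfrac12\tau\rho(d(t_k))+C\tau^2,$$
with $C$ independent of $k$. If $\sum\tau_k^2$ is small enough, induction gives $V\le V(0)+1$ for all time, and $\sum\tau_k\rho(d(t_k))<\infty$. Since $E$ is Lipschitz in time and $\tau_k\to0$, it follows that $d\to0$. ∎
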